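# Common Reward, No Convergence: Boltzmann Q-Learning in Team Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of agents who receive one common reward, each running standard Q-learning with Boltzmann exploration on its own actions. This rule is known to converge at high temperature. Whether it always converges in team games, or more generally in potential games, has been an open question. We prove that it does not. With six agents, two actions each and strictly dominant actions, the policies almost surely fail to converge, from every initialisation and on an open set of games. Six is the exact threshold: with at most five two-action agents, a unique equilibrium is always locally stable. In large teams at low temperature the failure can be total. We construct dominance-solvable team games in which every equilibrium earns almost 1 while, with positive probability, the learners eventually earn almost 0 forever.

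## 1 Introduction

The simplest way to train a team is to let every agent run Q-learning as if it were alone (Tan, 1993; Claus and Boutilier, 1998). Each agent stores one value per action of its own, samples an action from the Boltzmann distribution, and moves the value of that action towards the reward. Nobody stores values for the exponentially many joint actions.

Such learners can cycle when their interests conflict. Team games, where the reward is common, are the case in which convergence has been expected. Arslan and Yüksel (2017, Section III-A, equations (3)–(5)) write down this rule and suggest that it may converge in team problems. They record its convergence in multi-agent potential games as unresolved. The two-agent theorem that they quote, by Leslie and Collins (2005), concerns a *normalised* rule, whose step is divided by the probability of the chosen action. Normalisation makes the mean dynamics climb the entropy-regularised reward, for any number of agents. The standard rule updates frequent actions faster than rare ones, so that argument does not apply to it.

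**Our contribution.** We answer the question in the negative, already for team games with a single state.

(i) The policies almost surely fail to converge in games with strictly dominant actions. This happens with six two-action agents, with two agents and many actions, and when the reward is just the fraction of agents who choose the right action (Theorem 1).

(ii) With at most five two-action agents, this instability is impossible (Theorem 2).

(iii) At every low temperature there is a team whose expected reward almost surely swings between nearly 0 and nearly 1 infinitely often (Theorem 3).

(iv) Averaging over time does not help. The reward can stay near 0 although all equilibria earn nearly 1, and one agent can have average regret close to 1 (Theorem 4).

The temperature is constant during learning, and we do not treat cooling schedules. The teams in (iii) and (iv) are very large, and we do not bound their size.

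Section 2 introduces the mean dynamics. Section 3 proves (i) and (ii), and Section 4 proves (iii) and (iv).

**Related literature.** The closest positive result is by Cominetti, Melo and Sorin (2010). They prove almost sure convergence of the standard rule under a contraction condition, which holds at high temperature. The normalised dynamics in potential games are treated by Coucheney, Gaujal and Mertikopoulos (2015) and by Leonardos and Piliouras (2022). Other guarantees change the algorithm, through exploration phases (Arslan and Yüksel, 2017) or separate actors and critics (Donmez, Arslantas and Sayin, 2026).

Unequal update frequencies are known to matter in the prisoner's dilemma, where interests conflict. See Wunder, Littman and Babes (2010) and Banchio and Mantegazza (2022) for $\epsilon$-greedy exploration. Goll, Heitzig and Barfuss (2024) find oscillations there in a deterministic model of Boltzmann learners with discounting. Banchio and Mantegazza attribute the effect to actions being evaluated at unrepresentative times. Theorem 4 uses a bias of this kind.

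## 2 Mean dynamics of independent learners

A team game has finitely many agents, finite action sets, and a common reward $R(\mathbf a)$ for each joint action $\mathbf a$. At round $t\ge0$, agent $i$ holds a table $Q^i_t$ and independently draws $a^i_t$ from

$$\pi^i_t(a)=\frac{e^{Q^i_t(a)/\tau}}{\sum_{a'}e^{Q^i_t(a')/\tau}},\tag{1}$$

where $\tau>0$ is the temperature. It then updates

$$Q^i_{t+1}(a)=Q^i_t(a)+\alpha_t\,\mathbf 1(a^i_t=a)\,\big[R(\mathbf a_t)+\zeta_t-Q^i_t(a)\big].\tag{2}$$

The noise $\zeta_t$ is i.i.d., bounded and centred. It may be identically zero unless we say otherwise. The steps are $\alpha_t=(t+t_0)^{-\rho}$ with $t_0\ge1$ and $1/2<\rho\le1$. Every update is a convex combination, so the tables stay bounded.

Shifting rewards and tables by a constant does not change play. Neither does rescaling them together with $\tau$. In all formulas and proofs we therefore use units in which $\tau=1$.

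### 2.1 Marginal values, residuals, and counting games

**Definition 1.** For a product policy $\pi$, the *team value* is $V(\pi)=\mathbb E_\pi[R]$. The *marginal value* of action $a$ for agent $i$ is $R^i_\pi(a)=\mathbb E_\pi[R\mid a^i=a]$.

Averaging (2) gives the mean dynamics

$$\dot Q^i(a)=\pi^i(a)\big(R^i_\pi(a)-Q^i(a)\big).\tag{3}$$

Its rest points correspond one-to-one to the *logit equilibria*, the policies with $\pi^i(a)\propto e^{R^i_\pi(a)}$. These are the critical points of $\Phi=V+\sum_iH_i$, where $H_i$ is the entropy of $\pi^i$. At least one exists, namely a maximiser of $\Phi$.

**Definition 2.** The *residual* of agent $i$ is $w_i=V(\pi)-\sum_a\pi^i(a)Q^i(a)$. We also write $z_i=\log\sum_ae^{Q^i(a)}$.

The next three Properties are proved in the Appendix.

**Property 1.** *For every agent, $\sum_a\pi^i(a)R^i_\pi(a)=V(\pi)$. Along (3),*

$$w_i=\sum_a\dot Q^i(a),\qquad \dot\Phi=\|\dot Q\|^2-\sum_iw_i\dot z_i.\tag{4}$$

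The first identity says that frequency-weighted marginal values recover the team value. Giovanidis (2022) uses the same identity for the items of a slate. By (4), only the residuals can make $\Phi$ decrease.

**Definition 3.** In a *counting game*, each of $n$ agents has an action 1 and $k\ge1$ copies of an action 0. The reward is $r(j)$ when $j$ agents play 1, where $r$ is strictly increasing. The *diagonal* is the plane of tables in which every action 1 has a common value $Q_1$ and every action 0 has a common value $Q_0$.

Action 1 is strictly dominant, and the diagonal is invariant under (3). On the diagonal, let $p=1-q$ be the probability of action 1, let $R_1(p),R_0(p)$ be the two marginal values, and put $D=R_1-R_0$.

**Property 2.** *At a rest point on the diagonal, the Jacobian of (3) restricted to the diagonal has trace*

$$pq\Big[(n-1)\Big(p-\frac qk\Big)D(p)+\Big(1+\frac1k\Big)pq\,D'(p)\Big]-p-\frac qk.\tag{5}$$

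The term with $n-1$ is the source of instability. When the other agents raise the reward, the favourite action absorbs the rise faster than the others. It is then played more often, which raises the reward again. A fall is amplified in the same way.

Let $U$ be the random vector that multiplies $\alpha_t$ in (2). We call a rest point *excited* if the covariance matrix of $U$ there is positive definite.

**Property 3.** *A rest point on the diagonal of a counting game is excited if $\operatorname{Var}\zeta_t>0$. It is also excited, for any noise, if $k=1$ and $n\ge3$.*

### 2.2 From the mean dynamics to the algorithm

An *entire solution* is one defined for all positive and negative times. An *attractor* is a compact invariant set that uniformly attracts a neighbourhood of itself. Its basin is open. We use four published facts, stated here for (2) and (3).

**(S1)** (Benaïm, 1999, Propositions 4.1–4.2 and Theorem 5.7.) Place $Q_t$ at time $\sum_{s<t}\alpha_s$. Almost surely, over windows of any fixed length, the iterates follow the solution of (3) started at the beginning of the window, with error tending to zero. Their limit points form a nonempty compact union of entire solutions.

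**(S2)** (Pemantle, 1990, Theorem 1.) If a rest point is excited and its Jacobian has an eigenvalue with positive real part, then $Q_t$ converges to it with probability zero. Pemantle's noise condition is that $\mathbb E\langle\theta,U-\mathbb EU\rangle^+$ is bounded away from zero near the rest point, over all unit vectors $\theta$. Excitation implies this by continuity and compactness.

**(S3)** (Benaïm, 1999, Theorems 6.10 and 7.3.) Let $C$ be a compact subset of the basin of an attractor. Given $Q_t\in C$, the probability that the iterates converge to the attractor tends to one as $t+t_0\to\infty$.

**(S4)** (Conley, 1978, Chapter II.5.) If the flow at some positive time maps a compact set into its interior, then this set contains an attractor and lies in its basin. An attractor of the flow restricted to an attractor is an attractor of the whole flow.

## 3 Non-convergence with dominant actions

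**Theorem 1. [Non-convergence]** *Each of the following counting games has a unique logit equilibrium. From every initial table, the policies $\pi_t$ almost surely do not converge.*

*(a) $n\ge40$, $k=1$ and $r(j)=j/n$, at any temperature $\tau\in\big[\frac1{n\log n},\frac1{3\sqrt n}\big]$.*

*(b) $n=6$, $k=1$ and $r(j)/\tau=\gamma j+\beta\,\mathbf 1(j=6)$, where $\beta=2.9$ and $\gamma=\log5-\beta(5/6)^5>0$.*

*(c) $n=2$, $k=64$ and $r(j)/\tau=j\log64$, with $\operatorname{Var}\zeta_t>0$.*

*The same holds for all team games sufficiently close to any of these.*

*Proof.* We first show that the equilibrium is unique and that the trace (5) is positive.

(a) In our units $D=\Delta:=1/(n\tau)$ is constant, and $\Delta\in[3/\sqrt n,\log n]$. Each agent's logit response does not depend on the others, so the equilibrium is unique and has $p/q=e^\Delta$. The trace is

$$(n-1)\psi(\Delta)-1,\qquad \psi(\Delta)=\frac{\Delta\tanh(\Delta/2)}{4\cosh^2(\Delta/2)}.$$

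The function $\psi$ is log-concave, so it suffices to check the two endpoints. Using $\tanh s\ge s-s^3/3$ and $\cosh^{-2}s\ge1-s^2$ for the first, we obtain

$$(n-1)\psi\Big(\frac3{\sqrt n}\Big)\ge\frac98\Big(1-\frac4n\Big)>1,\qquad (n-1)\psi(\log n)=\frac{n(n-1)^2\log n}{(n+1)^3}>1.$$

(b) The equilibrium equations are $\log\frac{p_i}{1-p_i}=\gamma+\beta\prod_{j\ne i}p_j$. Put $\omega=\beta(5/6)^6=0.9712\ldots$, which is the maximum of $5\beta p^5q$. The function

$$\ell(p)=\log(p/q)-\gamma-\beta p^5$$

has derivative $(1-5\beta p^5q)/(pq)>0$ and vanishes at $5/6$. At an equilibrium, $\ell(\max_ip_i)\le0\le\ell(\min_ip_i)$. Hence all $p_i$ equal $5/6$. There $D=\log5$ and $pqD'=\omega$, so the trace is

$$\frac{25}{54}\log5+\frac5{18}\,\omega-1>0.745+0.269-1>0.$$

(c) Uniqueness holds as in (a), now with $p=1/2$. The trace is $(63\log64-260)/512>0$.

In each case the Jacobian has an eigenvalue with positive real part. By Property 3 and (S2), the tables almost surely do not converge to the rest point.

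Suppose that $\pi_t$ converges to some $\pi$. On the limit set in (S1) the policy is then constant, so (3) is a linear contraction there. Its only bounded entire solution is $Q^i=R^i_\pi$. The tables would thus converge to a rest point, which has probability zero.

It remains to treat nearby games. The derivative of the logit response map at the equilibrium is zero in (a) and (c), and has eigenvalues $\omega$ and $-\omega/5$ in (b). No eigenvalue equals 1. By the implicit function theorem and compactness, nearby games have a unique equilibrium, which depends continuously on the game. Instability and excitation are open conditions. ∎

We next show that case (b) uses the fewest possible agents.

**Theorem 2. [Five agents]** *Consider any team game with $n\le5$ agents and two actions each, at any temperature. If an isolated logit equilibrium locally maximises $\Phi$, then its rest point is asymptotically stable. In particular, if the logit equilibrium is unique, learners started near its rest point converge to it with probability tending to one as $t_0\to\infty$.*

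*Proof.* The pair $(\pi,w)$ is a coordinate system for the tables. Hence $\Lambda=\Phi-\frac12\sum_iw_i^2$ has a strict local maximum at the rest point.

Since $\sum_a\pi^i(a)Q^i(a)=z_i-H_i$, we have $w_i+z_i=\Phi-\sum_{j\ne i}H_j$. Property 1 then gives

$$\dot\Lambda=\|\dot Q\|^2+\sum_{i\ne j}w_i\dot H_j-\dot\Phi\sum_iw_i.$$

By (4), the last term is $O(\|\dot Q\|^3)$. Put $d_j=Q^j(1)-Q^j(0)$. Then

$$\|\dot Q^j\|^2=\frac{w_j^2+\dot d_j^{\,2}}2,\qquad \dot H_j=-\frac{d_j\,\dot d_j}{2+2\cosh d_j}.$$

The constant $\kappa=\max_d|d|/(2+2\cosh d)$ is less than $1/4$, because $2+2\cosh d>4+d^2\ge4|d|$ for $d\ne0$. Bounding $|w_i\dot d_j|$ by $(w_i^2+\dot d_j^{\,2})/2$ yields

$$\dot\Lambda\ge\big(1-(n-1)\kappa\big)\|\dot Q\|^2-O(\|\dot Q\|^3).$$

For $n\le5$ this is positive in a punctured neighbourhood of the rest point, and Lyapunov's theorem applies. A unique equilibrium maximises $\Phi$, so the last claim follows from (S3). ∎

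## 4 Large teams at low temperature

Theorem 1 leaves open whether the oscillations are small and harmless. We now show that they can be as damaging as the reward range allows.

### 4.1 Synchronisation and the limit equations

There are $n$ *workers* with actions in $\{0,1\}$, and we put $X=n^{-1/2}\sum_{i=1}^n(2a^i-1)$. There may also be a *manager*, agent 0, with actions in $\{0,1\}$. The reward is $f_{a^0}(X)$, or $f_0(X)$ if there is no manager. The smooth functions $f_0,f_1$ do not depend on $n$, and they are bounded together with their first three derivatives.

In this section we rescale time so that the right-hand side of (3) is doubled. For worker $i$ define

$$d_i=Q^i(1)-Q^i(0),\quad u_i=\frac{Q^i(1)+Q^i(0)}2,\quad x_i=\sqrt n\sinh\frac{d_i}2,\quad y_i=x_ie^{-u_i}.$$

The pair $(y_i,u_i)$ determines the worker's table. For the manager write $v=Q^0(0)$, $m=Q^0(1)$ and $h=\pi^0(1)=1/(1+e^{v-m})$. Without a manager, set $h=0$. Let $Z$ be standard normal, and put

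$$\phi_a(x)=\mathbb Ef_a(x+Z),\qquad \phi_h=(1-h)\phi_0+h\phi_1.$$

**Lemma 1.** *For large $n$, on every bounded entire solution of (3), all workers have the same table. Its coordinates $(y,u)$, and also $(v,m)$, lie in a compact set independent of $n$.*

*On the subspace where the workers agree, put $x=ye^u$. As $n\to\infty$, we have $\mathbb E_\pi f_a(X)\to\phi_a(x)$, and the vector field converges to*

$$\begin{aligned}\dot y&=-y+e^{-u}\phi_h'(x), & \dot u&=\phi_h(x)-u,\\ \dot v&=2(1-h)(\phi_0(x)-v), & \dot m&=2h(\phi_1(x)-m).\end{aligned}\tag{6}$$

*Both limits hold in $C^1$ on compact sets.*

*Proof.* Let $\chi_i=\frac{\sqrt n}2\big(R^i_\pi(1)-R^i_\pi(0)\big)$, so that $|\chi_i|\le\max_a\|f_a'\|_\infty$. We have $y_i=\frac{\sqrt n}2\big(e^{-Q^i(0)}-e^{-Q^i(1)}\big)$. Differentiating this, and using Property 1 for $u_i$, gives the exact equations

$$\dot y_i=-\frac{d_i}{\sinh d_i}\,y_i+\frac{e^{-u_i}\chi_i}{\cosh(d_i/2)},\qquad \dot u_i=V-u_i-\frac{d_i}2\tanh\frac{d_i}2.\tag{7}$$

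On a bounded entire solution, each table entry is a weighted average of past marginal values. It therefore lies between the extreme rewards. The first equation in (7) then bounds $y_i$, and hence $x_i$, independently of $n$.

The functions $d/\sinh d-1$, $1/\cosh(d/2)-1$ and $\frac d2\tanh\frac d2$ are smooth even functions of $x/\sqrt n$ that vanish at zero. On bounded sets, they and their $x$-derivatives are thus $O(1/n)$. Also, $V$ is multilinear and symmetric in the probabilities $p_i=\pi^i(1)$, so

$$\chi_i-\chi_j=\frac{\sqrt n}2(p_j-p_i)\frac{\partial^2V}{\partial p_i\partial p_j}=O\Big(\frac{|x_i-x_j|}n\Big).$$

Let $S_u$ and $S_y$ be the suprema over all times of $|u_i-u_j|$ and $|y_i-y_j|$. Subtract the equations (7) of the two workers. A bounded entire solution of $\dot\xi=-\xi+e(t)$ satisfies $\sup|\xi|\le\sup|e|$, so

$$S_u\le\frac Cn(S_u+S_y),\qquad S_y\le CS_u+\frac CnS_y,$$

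with $C$ independent of $n$. For large $n$, this forces $S_u=S_y=0$.

When the workers agree, the variables $2a^i-1$ are i.i.d. with mean $\mu=x/\sqrt{n+x^2}$. Let $X_l$ be the sum of $l$ of them divided by $\sqrt n$, and put $\nabla g(s)=\frac{\sqrt n}2\big[g(s+n^{-1/2})-g(s-n^{-1/2})\big]$. Then

$$\chi_i=\mathbb E\,\nabla f_{a^0}(X_{n-1}),\qquad \frac{d}{d\mu}\mathbb Eg(X_l)=\frac l{\sqrt n}\,\mathbb E\,\nabla g(X_{l-1}).$$

The differences $\nabla f_a$ and $\nabla^2f_a$ converge uniformly to $f_a'$ and $f_a''$. For $n-2\le l\le n$, the central limit theorem gives $X_l\Rightarrow x+Z$, uniformly for bounded $x$. Together with (7), this proves the $C^1$ limits. ∎

### 4.2 Recurrent collapse

**Theorem 3. [Collapse]** *For every sufficiently small $\tau$ there is a counting game with two actions per agent, rewards in $[0,1]$ and a unique logit equilibrium, in which almost surely, from every initial table,*

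$$\liminf_tV(\pi_t)\le3\sqrt\tau,\qquad \limsup_tV(\pi_t)\ge1-3\sqrt\tau.$$

*Proof.* Let $\lambda$ be large and put $A=2\lambda^2$. Write $[s]$ for the projection of $s$ onto $[0,2\lambda]$, and define

$$f(s)=\lambda\,\mathbb E\,[s+Z],\qquad \phi(x)=\mathbb Ef(x+Z)=\lambda\,\mathbb E\,[x+\sqrt2Z].$$

The function $f$ is smooth and strictly increasing, with values in $(0,A)$. With $f_0=f$ and $h=0$, the first three equations of (6) are

$$\dot y=-y+e^{-u}\phi'(x),\qquad \dot u=\phi(x)-u,\qquad \dot v=2(\phi(x)-v).\tag{8}$$

The first two form a planar system. The third is needed only for Theorem 4.

Since $\phi'(x)=\lambda\,\mathbb P(0<x+\sqrt2Z<2\lambda)$, Gaussian tail bounds give the following for large $\lambda$. Here $b=2\lambda-2$.

- $\phi(x)+\phi(2\lambda-x)=A$, and $\phi(x)\le\lambda(x+1)$ for $x\ge0$.
- $0<\phi'<\lambda$ everywhere, $\phi'\ge0.4\lambda$ on $[0,2\lambda]$, and $\phi'\ge0.9\lambda$ on $[2,b]$. Also $\phi'(\lambda-1)>\lambda-1$.
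- $|\phi''|\le\lambda/3$ everywhere, $\phi''\ge0$ for $x\le\lambda$, and $|\phi''|\le1/2$ on $[\lambda/3,3\lambda/2]$.

Hence $x-\phi'(x)$ has a single zero $x^*\in(\lambda-1,\lambda)$ and has the sign of $x-x^*$. The planar system has one rest point, at $x=x^*$ and $u=\phi(x^*)$. Its Jacobian has trace $x^{*2}+\phi''(x^*)-2>0$ and determinant $1-\phi''(x^*)>0$, so it is a source.

Choose an inner product on the $(y,u)$-plane in which this Jacobian has positive definite symmetric part. Let $E$ be a small open ball around the source on whose closure this remains true. We take $E$ small enough that $\phi(0)<u<A$ and $0<y<\lambda$ on its closure. Define

$$N=\big\{(y,u,v):\ |u|,|v|\le A+1,\ \ |y|\le2\lambda e^{A+1},\ \ (y,u)\notin E\big\}.$$

The field (8) points strictly into $N$ on its boundary. So the flow maps $N$ into its interior at every positive time.

**Lemma 2.** *For large $\lambda$ there is $T>0$ such that every solution of (8) starting in $N$ satisfies:*

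*(a) on $[0,T]$, $\phi(x)$ takes a value below $4\lambda$ and a value above $A-4\lambda$;*

*(b) $\frac1T\int_0^T\phi(x)\,ds>A-60\lambda$;*

*(c) $\int_0^Te^{-v}\big(\phi(x)-10\lambda\big)\,ds<0$.*

Thus the reward is almost maximal on average over time, but almost minimal when time is weighted by $e^{-v}$.

*Proof of Lemma 2.* Steps 1–3 prove the claims for one period of any periodic orbit in $N$. Step 4 passes to all solutions.

1. *Liénard form.* On a periodic orbit, (8) gives $0<u,v<A$ and $0<y\le\lambda$. In particular $x>0$. Put

$$\eta=-\log y=u-\log x,\qquad G(x)=1-\frac{\phi'(x)}x,\qquad F(x)=\phi(x)-\log x-G(x).$$

Then

$$\dot x=x\,(F(x)-\eta),\qquad \dot\eta=G(x).\tag{9}$$

On $[2,b]$, the bounds on $\phi$ give

$$F'(x)=\phi'(x)\Big(1-\frac1{x^2}\Big)+\frac{\phi''(x)-1}x\ge\frac\lambda2.$$

They also give $|\phi'(x)-\phi'(x^*)|\le|x-x^*|/2$ on $[2,b]$: use the bound on $\phi''$ inside $[\lambda/3,3\lambda/2]$, and $0.9\lambda\le\phi'<\lambda$ outside. With $F^*=F(x^*)$, it follows that on $[2,b]$,

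$$|G(x)|\le|x-x^*|\le\tfrac14\,xF'(x)\,|F(x)-F^*|.\tag{10}$$

2. *Every periodic orbit is large.* The planar orbit surrounds $(x^*,F^*)$. The two half-lines of $\{x=x^*\}$ above and below this point are transversal to the flow, so each is crossed exactly once per period. The orbit therefore consists of two arcs. On the left arc, $x<x^*$ and $\eta$ decreases from $\eta_+>F^*$ to $\eta_-<F^*$. On the right arc, $x>x^*$ and $\eta$ increases back.

Let $B=\eta-\frac12(F(x)+F^*)$. By (9),

$$\frac{\dot x}x=-B+\frac{F-F^*}2,\qquad \dot B=\tfrac12xF'B+\Big(G-\tfrac14xF'(F-F^*)\Big).$$

By (10), the last bracket is nonnegative on $[2,x^*]$ and nonpositive on $[x^*,b]$. The left arc starts with $B=\eta_+-F^*>0$. So $B$ increases, and $\dot x/x\le-(\eta_+-F^*)$, until $x$ passes 2. Likewise, on the right arc, $\dot x/x\ge F^*-\eta_-$ until $x$ passes $b$. Since $\phi(2)\le3\lambda$ and $\phi(b)\ge A-3\lambda$, this proves (a).

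When the right arc first returns to $b$, we have $\dot x\le0$ and hence $\eta\ge F(b)$. For the rest of that arc $\eta$ increases, so $x$ decreases and $\dot x/x\le F(x)-F(b)$. In the same way, from the first return of the left arc to 2, we have $\eta\le F(2)$ and $\dot x/x\ge F(x)-F(2)$. In particular $\eta_+\ge F(b)$ and $\eta_-\le F(2)$.

Consequently the orbit crosses $[3,b-1]$ once in each direction, with $|\dot x/x|\ge\lambda/2$. For large $\lambda$ it spends total time at most 1 there.

3. *The two averages.* We have $\eta_-\ge-\log\lambda$, and $\eta_+\le A$ because $\eta_+$ is attained at $x=x^*>1$. Therefore

$$\lambda(\lambda-2)\le F(b)-F(2)\le\eta_+-\eta_-\le3\lambda^2.$$

For $x\le3$ we have $G\le-\lambda/8$, so the time spent there is at most $24\lambda$. For $x\ge b-1$ we have $G\ge1/3$, so the time spent there is at most $9\lambda^2$. Since also $G\le1$, the period $P$ satisfies

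$$\lambda(\lambda-2)\le P\le10\lambda^2.$$

For $x\ge b-1$ we have $A-\phi\le4\lambda$. The average of $A-\phi$ is thus at most $4\lambda+A(24\lambda+1)/P<60\lambda$, which is (b).

At the return to $x=2$, the inequality $\eta\le F(2)$ gives $u\le\phi(2)+\phi'(2)/2\le4\lambda$. At all times,

$$v(t)=2\int_0^\infty e^{-2s}\phi(x(t-s))\,ds\le2\int_0^\infty e^{-s}\phi(x(t-s))\,ds=2u(t),$$

and $\dot v\le2A$. So $v\le8\lambda+1$ during a time interval of length $1/(2A)$.

The function $e^{-v}(\phi-v)=e^{-v}\dot v/2$ integrates to zero over a period. Also $e^{-v}(v-10\lambda)\le e^{-10\lambda}$ for every $v$. Hence

$$\oint e^{-v}(\phi-10\lambda)\,ds=\oint e^{-v}(v-10\lambda)\,ds\le10\lambda^2e^{-10\lambda}-\frac{(2\lambda-1)\,e^{-8\lambda-1}}{2A}<0$$

for large $\lambda$, which is (c).

4. *Uniformity.* By Poincaré recurrence and the Poincaré–Bendixson theorem, every ergodic invariant measure on $N$ projects to a planar periodic orbit. Since $v$ is determined by the past of $x$, the measure is carried by a periodic orbit of (8). By Steps 1–3 and ergodic decomposition, each of the continuous functions

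$$(4\lambda-\phi)^+,\qquad(\phi-A+4\lambda)^+,\qquad\phi-A+60\lambda,\qquad e^{-v}(10\lambda-\phi)$$

has positive integral under every invariant probability measure on $N$.

Each then has positive integral over $[0,T]$ along all solutions in $N$, once $T$ is large. Otherwise, a weak limit of occupation measures with $T\to\infty$ would be an invariant measure with nonpositive integral. ∎

We return to Theorem 3. Choose $\lambda$ so that $A=1/\tau$, and take $n$ workers with reward $f(X)/A$. In our units the reward is $f(X)$.

By Lemma 1, for large $n$ every bounded entire solution lies on the diagonal. By (7) it has $0\le u\le A$ and $|y|\le\lambda\sinh(A)/A$, so each of its points lies in $E$ or in the projection of $N$. Lemma 1 and compactness give two further facts for large $n$.

- Every solution starting in the projection of $N$ satisfies Lemma 2(a), with $V$ in place of $\phi$.
- Two solutions on the diagonal separate exponentially while both remain in $E$.

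By the first fact, all rest points lie in $E$. By the second, there is only one, it is linearly unstable, and every other solution on the diagonal leaves $E$.

By Property 3 and (S2), the limit set of $Q_t$ almost surely contains a point other than the rest point. By (S1), it contains the whole solution through that point. This solution meets the projection of $N$, so on it $V$ falls below $4\lambda$ and rises above $A-4\lambda$. Finally, $4\lambda/A=2\sqrt{2\tau}<3\sqrt\tau$. ∎

### 4.3 Permanent failure

We now add a manager, who chooses between a small safe reward and the reward of the previous game. A manager who favours the safe action tries the other one with probability close to $e^{m-v}$. By Lemma 2(c), these trials take place mostly while the workers have collapsed.

**Theorem 4. [Permanent failure]** *Let $\delta>0$. For every sufficiently small $\tau$ there is a team game with two actions per agent and rewards in $[0,1]$ that has the following properties.*

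*(a) Two rounds of elimination of strictly dominated actions leave a single joint action. This unique Nash equilibrium, and every logit equilibrium, have value at least $1-\delta$.*

*(b) From every initial table, with positive probability,*

$$\limsup_tV(\pi_t)\le\delta\qquad\text{and, if }\rho<1,\qquad\liminf_t\frac1t\sum_{s<t}R(1,\mathbf a_s^{-0})\ge1-\delta,$$

*where $\mathbf a^{-0}_s$ denotes the actions of all agents except agent 0. From a nonempty open set of initial tables, this probability tends to one as $t_0\to\infty$.*

For $\rho<1$, agent 0 thus has asymptotic average regret at least $1-2\delta$. The empirical distribution of play stays far from every coarse correlated equilibrium.

*Proof.* Fix $\lambda>100/\delta$ large enough for Lemma 2, and keep $f,\phi,A,N,T$ as above. Put $c=11\lambda$ and $K=1/(A\tau)$. The reward is

$$R=\frac cA+\frac{f(X)}{KA}\quad\text{if }a^0=0,\qquad\qquad R=\frac{f(X)}A\quad\text{if }a^0=1.$$

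Subtracting $c/A$ and dividing by $\tau$ gives the setting of Lemma 1, with $f_0=f$ and $f_1=K(f-c)$. We take first $K$ large, which means $\tau$ small, and then $n$ large.

1. *Equilibria.* Action 1 is strictly dominant for every worker. When all workers play it, the manager's action 1 earns $f(\sqrt n)/A$, which tends to 1. Its action 0 earns at most $c/A+1/K$. This proves the claim about the Nash equilibrium.

By Lemma 1, as $n\to\infty$ the rest points accumulate only at rest points of (6). At such a point $x=(1-h+hK)\phi'(x)\ge\phi'(x)$. So $x\ge x^*$ and $\phi(x)\ge\lambda^2-\lambda$. It follows that $m-v\ge K(\lambda^2-12\lambda)-A$, and hence $h\to1$ as $K\to\infty$.

The inequality $x\ge hK\phi'(x)$ now forces $x>2\lambda$ for large $K$. The value in the original units is then at least $h\phi(x)/A\ge h(1-\lambda/A)$. This proves (a).

2. *A trapping region.* Let $N_K=N\times[-Kc-1,-K]$, where the last coordinate is $m$. We claim that for large $K$, the time-$T$ flow of (6) maps $N_K$ into its interior.

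While a solution is within distance 1 of $N_K$, we have $h=O(e^{-K})$. So $\dot m=O(Ke^{-K})$, and the other three equations differ from (8) by $O(Ke^{-K})$. By Gronwall's inequality, on $[0,T]$ the coordinates $(y,u,v)$ stay within $o(1)$ of the corresponding solution of (8), and $m$ changes by $o(1)$. Here $o(1)$ is uniform over $N_K$ as $K\to\infty$. In particular, $(y,u,v)$ ends in the interior of $N$.

Since $\dot m>0$ for $m\le-Kc$, we have $m(T)>-Kc-1$. If $m(0)\le-K-1$, then $m(T)<-K$ because $m$ changes by $o(1)$. Otherwise $m=-K+O(1)$ throughout, and

$$m(T)-m(0)=2Ke^{m(0)}\Big(\int_0^Te^{-v}\big(\phi(x)-c+1\big)\,ds+o(1)\Big),$$

where the integral is along the solution of (8). As $c-1\ge10\lambda$, Lemma 2(c) and compactness make this negative. The claim follows.

Fix such a $K$. By Lemma 1, for large $n$ the claim also holds for (3) on the subspace where the workers agree. By the same two approximations, Lemma 2(b) holds for solutions starting in $N_K$, with $\mathbb E_\pi f(X)$ in place of $\phi(x)$.

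3. *An attractor.* By (S4), the flow on that subspace has an attractor $\mathcal A\subset N_K$ whose basin contains $N_K$.

The full flow (3) maps every large cube into its interior, so the union $\mathcal G$ of its bounded entire solutions is an attractor. By Lemma 1, $\mathcal G$ lies in the subspace. Hence $\mathcal A$ is an attractor of the flow on $\mathcal G$. By (S4), it is an attractor of the full flow.

4. *Reaching the attractor.* Let $\hat\pi$ be the policy in which the workers play uniformly and the manager plays 1 with probability $1/n$. Let $\hat Q$ be its table of marginal values. As $n\to\infty$, the coordinates of $\hat Q$ tend to

$$x=\phi'(0),\qquad u=v=\phi(0),\qquad m=K(\phi(0)-c).$$

This is an interior point of $N_K$. So for large $n$, the table $\hat Q$ has a compact neighbourhood $C$ in the full space that lies in the basin of $\mathcal A$. By (S3), iterates started in $C$ converge to $\mathcal A$ with probability tending to one as $t_0\to\infty$.

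Now take any initial table. If the actions in (2) were drawn from $\hat\pi$, the mean dynamics would be a linear contraction, and $Q_t$ would converge to $\hat Q$ almost surely. Every finite sequence of joint actions also has positive probability under (1). Therefore $\mathbb P(Q_t\in C)>0$ for all large $t$. By (S3), the iterates converge to $\mathcal A$ with positive probability.

5. *Rewards on this event.* On $\mathcal A$ we have $h\le e^{A+1-K}$. Hence, in the original units,

$$\limsup_tV(\pi_t)\le\frac cA+\frac1K+e^{A+1-K}\le\delta.$$

Cut the rescaled time of (S1) into blocks of length $T$. On late blocks the iterates follow solutions that start in $\mathcal A$. By Step 2, the $\alpha_t$-weighted average of $\mathbb E_{\pi_t}f(X)$ over such a block is at least $A-60\lambda-o(1)$.

If $\rho<1$, a block beginning at round $t$ contains $o(t)$ rounds, and the ratios of its step sizes tend to 1. The same bound therefore holds for the unweighted long-run average. Since $R(1,\mathbf a^{-0})=f(X)/A$, the strong law for bounded martingale differences gives

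$$\liminf_t\frac1t\sum_{s<t}R(1,\mathbf a_s^{-0})\ge1-\frac{30}\lambda\ge1-\delta.\qquad∎$$

## References

G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4), 2017. arXiv:1506.07924.

M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

C. Claus and C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. *AAAI*, 1998.

R. Cominetti, E. Melo and S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games and Economic Behavior*, 70(1), 2010.

C. Conley. *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

P. Coucheney, B. Gaujal and P. Mertikopoulos. Penalty-regulated dynamics and robust learning procedures in games. *Mathematics of Operations Research*, 40(3), 2015.

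A. S. Donmez, Y. Arslantas and M. O. Sayin. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606, 2026.

A. Giovanidis. SlateFree: a model-free decomposition for reinforcement learning with slate actions. arXiv:2209.01876, 2022.

D. Goll, J. Heitzig and W. Barfuss. Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations. arXiv preprint, 2024.

S. Leonardos and G. Piliouras. Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory. *Artificial Intelligence*, 304, 2022.

D. S. Leslie and E. J. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 44(2), 2005.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2), 1990.

M. Tan. Multi-agent reinforcement learning: independent vs. cooperative agents. *ICML*, 1993.

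M. Wunder, M. Littman and M. Babes. Classes of multiagent Q-learning dynamics with $\epsilon$-greedy exploration. *ICML*, 2010.

## A Appendix

**[Proof of Property 1.]** The first identity is the law of total expectation. Summing (3) over $a$ then gives $w_i=\sum_a\dot Q^i(a)$. Since $\log\pi^i(a)=Q^i(a)-z_i$, differentiating through (1) gives

$$\frac{\partial\Phi}{\partial Q^i(a)}=\pi^i(a)\big(R^i_\pi(a)-Q^i(a)-w_i\big)=\dot Q^i(a)-w_i\,\pi^i(a).$$

Multiply by $\dot Q^i(a)$ and sum, using $\dot z_i=\sum_a\pi^i(a)\dot Q^i(a)$. ∎

**[Proof of Property 2.]** On the diagonal,

$$\dot Q_1=p\,(R_1-Q_1),\qquad \dot Q_0=\frac qk\,(R_0-Q_0),\qquad \frac{\partial p}{\partial Q_1}=-\frac{\partial p}{\partial Q_0}=pq.$$

At a rest point the trace is therefore $pq\big(pR_1'-\frac qkR_0'\big)-p-\frac qk$.

Each of the $n$ agents contributes $D$ to the derivative of the team value, so $V'(p)=nD$. Differentiating $V=pR_1+qR_0$ then gives $pR_1'+qR_0'=(n-1)D$. Together with $R_1'-R_0'=D'$, this yields

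$$R_1'=(n-1)D+qD',\qquad R_0'=(n-1)D-pD'.$$

Substituting gives (5). ∎

**[Proof of Property 3.]** At the rest point, $\mathbb EU=0$ and $r(0)<Q_0<Q_1<r(n)$. Suppose that $\langle\theta,U\rangle=0$ almost surely. We must show that $\theta=0$. Conditioning on the joint action gives

$$\sum_i\theta^i(a^i)\big(R(\mathbf a)-Q^i(a^i)\big)=0\qquad\text{for all }\mathbf a.\tag{11}$$

If $\operatorname{Var}\zeta_t>0$, then also $\sum_i\theta^i(a^i)=0$ for all $\mathbf a$. So each $\theta^i$ is a constant, and (11) becomes $\sum_i\theta^iQ^i(a^i)=0$. Changing one agent's action from 0 to 1 shows that $\theta^i=0$.

Now let $k=1$ and $n\ge3$. Fix $i\ne j$ and put $\vartheta=\theta^i-\theta^j$. Take a joint action with $a^i=1$, $a^j=0$ and $l$ ones in total, and subtract from (11) the equation in which these two actions are exchanged. This gives

$$\vartheta(1)\big(r(l)-Q_1\big)=\vartheta(0)\big(r(l)-Q_0\big),\qquad l=1,2.$$

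Comparing the two values of $l$ gives $\vartheta(1)=\vartheta(0)$, and then $Q_1\ne Q_0$ gives $\vartheta=0$. Thus all the $\theta^i$ coincide. Evaluating (11) at the all-ones and all-zeros joint actions shows that they vanish. ∎
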